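# Total dual integrality and unimodular bases of the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sumita, Kakimura and Makino proved that a totally dual integral linear complementarity problem with integral data has only integral basic solutions. In this paper, we strengthen their theorem. Under the same hypothesis, every basic solution has a nonsingular basis whose principal submatrix has at most $2c$ invariant factors other than 1, where $c$ is the codimension of the feasible region. If the feasible region is full-dimensional, or the matrix is column sufficient or row sufficient, then every basic solution has a basis of determinant $\pm1$, which can be computed from the solution in polynomial time. We also construct totally dual integral instances with no such basis. They show that the bound $2c$ is best possible up to a constant factor.

## 1 Introduction

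For a square matrix $M$ of order $n$ and a vector $q\in\mathbb R^n$, the *linear complementarity problem* $\mathrm{LCP}(M,q)$ asks for a point $z$ of the feasible region

$$P(M,q)=\{z\mid Mz+q\ge0,\ z\ge0\}$$

such that $z^\top(Mz+q)=0$. Linear and convex quadratic programming are special cases; see [3] for the general theory. A set $B$ of indices is a *basis* of a solution $z$ if $(Mz+q)_i=0$ for $i\in B$ and $z_i=0$ for $i\notin B$. We call $B$ *nonsingular* if the principal submatrix $M_{BB}$ is nonsingular, and *unimodular* if $\det M_{BB}=\pm1$. A solution is *basic* if it has a nonsingular basis.

This paper concerns integral data. Chandrasekaran, Kabadi and Sridhar [2] and Cunningham and Geelen [5] proved that the basic solutions are integral for all integral $q$ exactly when all principal minors of $M$ are $0$ or $\pm1$. Dubey and Neogy [6] identified further matrix classes in which this condition governs the existence of integral solutions, and applied total dual integrality to hidden K-matrices. For a single instance, Sumita, Kakimura and Makino [12] defined total dual integrality of the LCP, following the notion of Edmonds and Giles [7] for linear systems. Their main theorem states that all basic solutions to a totally dual integral instance are integral.

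A unimodular basis gives more than integrality. It provides an integral solution to $\mathrm{LCP}(M,q')$ for every integral $q'$ in a full-dimensional cone containing $q$. An integral basic solution need not have such a basis, as $M=(2)$, $q=-2$ shows. We ask whether total dual integrality of one instance forces a unimodular basis. For a basic solution $z$ to a totally dual integral instance with integral data, we prove the following.

- For some nonsingular basis $B$ of $z$, at most $2(n-\dim P(M,q))$ invariant factors of $M_{BB}$ differ from 1. In particular, $z$ has a unimodular basis if $P(M,q)$ is full-dimensional (Theorem 3.1).
- If $M$ is column sufficient or row sufficient, then $z$ has a unimodular basis whatever the dimension (Theorem 4.1). This covers the instances arising from linear and convex quadratic programming.
- In these three cases, a unimodular basis can be computed from $z$ in polynomial time (Theorem 5.1).

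A unimodular basis need not exist in general. We construct instances in which the number of even invariant factors grows linearly with the codimension, for every nonsingular basis (Theorem 6.1).

The closest earlier result concerns local unimodularity of linear systems, a notion due to Hoffman and Oppenheim [9]. Gerards and Sebő [8] showed that if a totally dual integral system with an integral matrix defines a full-dimensional polyhedron, then the rows tight at any vertex contain a lattice basis. Their theorem does not apply here, for two reasons. Total dual integrality of an LCP does not imply that of its feasibility system (Remark 3.2). Moreover, our lattice basis must take exactly one row from each complementary pair. We borrow from [8] the idea of building a lattice basis one dimension at a time. The lattice covers of Section 3.1 are of a kind used in the study of the integer Carathéodory property [1].

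Section 2 fixes notation, and Section 3 proves the main theorem. Section 4 treats column and row sufficient matrices. Section 5 deals with computation, and Section 6 constructs the instances without a unimodular basis.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\overline B=[n]\setminus B$. The $i$th unit vector is $e_i$, and $\operatorname{pos}A=\{Ax\mid x\ge0\}$. The empty matrix has determinant 1.

### 2.1 Polyhedra and lattices

We use the following standard facts; see [10].

An inequality in a system defining a nonempty polyhedron $P\subseteq\mathbb R^n$ is an *implicit equality* if it is tight on all of $P$. The normals of the implicit equalities span a space of dimension $n-\dim P$. By Farkas' lemma, they satisfy a linear relation in which every coefficient is positive.

The image of a pointed polyhedral cone modulo the span of an extreme ray is pointed.

For a nonsingular integral matrix $A$ of order $m$, the number of invariant factors other than 1 is the least number of elements generating the group $\mathbb Z^m/A^\top\mathbb Z^m$.

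### 2.2 Linear complementarity problems

Given $\mathrm{LCP}(M,q)$ and a vector $r$, we call $y$ a *dual solution for $r$* if

$$y\ge0,\qquad r-M^\top y\ge0,\qquad (r-M^\top y)_B=0,\qquad y_{\overline B}=0$$

for some basis $B$ of some solution to $\mathrm{LCP}(M,q)$. In the terminology of [12], $y$ solves the dual LCP with orientation.

**Definition 2.1** ([12])**.** *$\mathrm{LCP}(M,q)$ is* totally dual integral *if every integral vector $r$ that has a dual solution has an integral one.*

Let $M$ be integral, and let $a_i$ be the transpose of its $i$th row. Let $C(B)$ be the matrix whose $i$th column is $a_i$ for $i\in B$ and $e_i$ for $i\notin B$. Definition 2.1 then reads as follows: whenever an integral vector lies in $\operatorname{pos}C(B)$ for a basis $B$ of a solution, it is a nonnegative integral combination of the columns of $C(B')$ for a basis $B'$ of a solution.

Put $\Lambda(B)=C(B)\mathbb Z^n$. Then

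$$\det C(B)=\det M_{BB},\qquad \mathbb Z^n/\Lambda(B)\cong\mathbb Z^B/M_{BB}^\top\mathbb Z^B. \tag{1}$$

## 3 Unimodularity of the linear complementarity problem

Our main theorem is the following. Its first assertion is the theorem of [12], which we recover along the way.

**Theorem 3.1.** *Let $M$ and $q$ be integral, let $\mathrm{LCP}(M,q)$ be totally dual integral, and let $z$ be a basic solution. Then $z$ is integral, and it has a nonsingular basis $B$ such that at most $2(n-\dim P(M,q))$ invariant factors of $M_{BB}$ differ from 1. In particular, if $P(M,q)$ is full-dimensional, then $z$ has a unimodular basis.*

The region $P(M,q)$ is full-dimensional for every $q$ if $Mx>0$ for some $x>0$. This holds, for example, for P-matrices and strictly copositive matrices [3].

**Remark 3.2.** The theorem does not extend from basic solutions to all solutions that are vertices. Let

$$M=\begin{bmatrix}0&0\\-2&1\end{bmatrix},\qquad q=\begin{bmatrix}0\\1\end{bmatrix}.$$

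The nonzero columns of each $C(B)$ are part of a lattice basis, so the instance is totally dual integral. Its feasible region is full-dimensional and has the vertex $(1/2,0)^\top$, which is a nonbasic solution. In particular, the system $Mz+q\ge0$, $z\ge0$ is not totally dual integral.

Throughout Sections 3 and 4, we fix $M$, $q$ and $z$ as in Theorem 3.1. We call $a_i$ a *generator of index $i$* if $(Mz+q)_i=0$, and we call $e_i$ a generator of index $i$ if $z_i=0$. Generators are labelled, so distinct generators may be equal as vectors. Every index has one or two generators. A basis $B$ of $z$ selects one generator of each index, and these *generators of $B$* are the columns of $C(B)$. Let $\mathcal B$ be the family of nonsingular bases of $z$.

### 3.1 Lattice covers

A vector $u$ is *generic* if it lies in no proper subspace spanned by some of $a_1,\dots,a_n,e_1,\dots,e_n$. Define

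$$\mathcal B(u)=\{B\in\mathcal B\mid u\in\operatorname{pos}C(B)\}.$$

**Lemma 3.3.** *If $u$ is generic and $\mathcal B(u)\ne\emptyset$, then $\mathbb Z^n=\bigcup_{B\in\mathcal B(u)}\Lambda(B)$.*

*Proof.* Small perturbations and positive scaling preserve both genericity and $\mathcal B(u)$, so we may assume that $u$ is integral. Let $s\in\mathbb Z^n$. Put $r=s+Nu$, where $N$ is a large common multiple of the numbers $|\det C(B)|$, $B\in\mathcal B$. Then $r$ is generic and $\mathcal B(r)=\mathcal B(u)$.

By total dual integrality, $r=C(B')x'$ for an integral $x'\ge0$ and a basis $B'$ of some solution $z'$. Since $r$ is generic, $B'$ is nonsingular. We also have $r=C(B)x$ with $B\in\mathcal B(u)$ and $x>0$.

Feasibility gives $C(B)^\top(z'-z)\ge0$ and $C(B')^\top(z-z')\ge0$. Multiplying by $x$ and $x'$, we get $r^\top(z'-z)=0$. As $x>0$, this forces $C(B)^\top(z'-z)=0$, and so $z'=z$. Hence $B'\in\mathcal B(u)$, and $s=r-Nu\in\Lambda(B')$. □

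A lattice can be a union of proper sublattices, so Lemma 3.3 alone gives no unimodular basis. We will choose $u$ so that the lattices in the cover have a common triangular form.

Let $u$ be generic with $\mathcal B(u)\neq\emptyset$. A chain of subspaces $V_k\subset V_{k+1}\subset\dots\subset V_n=\mathbb R^n$ with $\dim V_j=j$ is a *flag for $u$* if every $B\in\mathcal B(u)$ has exactly $j$ generators in $V_j$, for $k\le j\le n$. For $j>k$, a vector in $V_j\setminus V_{j-1}$ has *level* $j$.

**Lemma 3.4.** *Let $V_k\subset\dots\subset V_n$ be a flag for $u$.*

(a) *For some $B\in\mathcal B(u)$, the group $\mathbb Z^n/\Lambda(B)$ is generated by at most $2k$ elements.*

(b) *If all members of $\mathcal B(u)$ have the same generators in $V_k$, then one of them is unimodular.*

*Proof.* For $j>k$, let $s_j\in V_j\cap\mathbb Z^n$ generate the infinite cyclic group $(V_j\cap\mathbb Z^n)/(V_{j-1}\cap\mathbb Z^n)$. Call an integral vector of level $j$ *primitive* if it is congruent to $\pm s_j$ modulo $V_{j-1}$.

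Each $B\in\mathcal B(u)$ has a unique generator $g_j(B)$ of level $j$. The lattice $\Lambda(B)\cap V_j$ is generated by the generators of $B$ in $V_j$. Therefore,

$$\text{if $\Lambda(B)$ contains a primitive vector of level $j$, then $g_j(B)$ is primitive.} \tag{2}$$

Call a generator *used* if it belongs to some member of $\mathcal B(u)$, and *fixed* if it belongs to all. By (2) and Lemma 3.3 applied to $s_j$, every level has a used primitive generator. Let $J$ be the set of levels $j$ having exactly one, and denote that generator by $g_j^*$. By Lemma 3.3, there is $B\in\mathcal B(u)$ with

$$\sum_{j\in J}g_j^*\in\Lambda(B).$$

We show by downward induction that $g_j(B)=g_j^*$ for $j\in J$. If this holds at all higher levels in $J$, then $\Lambda(B)$ contains $\sum_{i\in J,\,i\le j}g_i^*$, which is a primitive vector of level $j$. By (2), $g_j(B)$ is primitive, and so it equals $g_j^*$.

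Consequently, if $g_j(B)$ is not primitive, then level $j$ has at least three used generators: $g_j(B)$ and two primitive ones. Let $\tau$ be the number of levels with at least three used generators.

Suppose that $f_0$ fixed generators lie in $V_k$ and $f_1$ lie outside it. An index with a fixed generator has no other used generator. Hence at most $2(n-f_0-f_1)$ generators are used but not fixed. At least $k-f_0$ of these lie in $V_k$. Each of the $n-k-f_1$ levels without a fixed generator contains at least two of them. Thus

$$(k-f_0)+2(n-k-f_1)+\tau\le2(n-f_0-f_1),$$

that is, $\tau\le k-f_0$.

The group $\mathbb Z^n/\Lambda(B)$ is generated by a lattice basis of $V_k\cap\mathbb Z^n$ together with the $s_j$ for which $g_j(B)$ is not primitive. These are at most $k+\tau\le2k$ elements, which proves (a).

In case (b) we have $f_0=k$, so $\tau=0$. Moreover, $\Lambda(B')\cap V_k$ is the same for all $B'\in\mathcal B(u)$, and by Lemma 3.3 it equals $V_k\cap\mathbb Z^n$. Hence $\Lambda(B)=\mathbb Z^n$. □

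### 3.2 Proof of Theorem 3.1

Each generator is the normal of an inequality defining $P(M,q)$. We call the generator *implicit* if that inequality is an implicit equality. Parts (b) and (c) of the next lemma are needed only in Section 4.2.

**Lemma 3.5.** *There are a generic vector $u$ with $\mathcal B(u)\ne\emptyset$ and a flag $V_k\subset\dots\subset V_n$ for $u$ with the following properties.*

(a) *All generators in $V_k$ are implicit. In particular, $k\le n-\dim P(M,q)$.*

(b) *There is a vector $u_0$ which, for every $B\in\mathcal B(u)$, is a combination of the $k$ generators of $B$ in $V_k$ with positive coefficients.*

(c) *For each $j>k$, the level-$j$ generators of the members of $\mathcal B(u)$ are positive multiples of one another modulo $V_{j-1}$.*

*Proof.* Let $h=\bar z-z$, where $\bar z$ is in the relative interior of $P(M,q)$. Every generator $g$ satisfies $h^\top g\ge0$, with equality exactly when $g$ is implicit.

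Choose a member of $\mathcal B$ with the largest number $k$ of implicit generators, and let $V_k$ be their span. Since $h$ is orthogonal to $V_k$, (a) holds. Let $\mathcal F_k$ consist of the members of $\mathcal B$ having $k$ generators in $V_k$.

Given $V_j$ and a nonempty family $\mathcal F_j$, let $K_j\subseteq\mathbb R^n/V_j$ be the cone spanned by the images of all generators of members of $\mathcal F_j$. By the maximality of $k$, we have $h^\top g>0$ for every generator $g\notin V_k$ of a member of $\mathcal F_k$. Hence $K_k$ is pointed.

If $j<n$ and $K_j$ is pointed, choose an extreme ray of $K_j$, and let $V_{j+1}/V_j$ be its span. Let $\mathcal F_{j+1}$ consist of the members of $\mathcal F_j$ with a generator in $V_{j+1}\setminus V_j$. This family is nonempty. The cone $K_{j+1}$ lies in the image of $K_j$ modulo the chosen ray, so it is pointed.

Take $B_0\in\mathcal F_n$, and let $g_j$ be its generator of level $j$. Choose $u_0$ in the cone of the generators of $B_0$ in $V_k$, avoiding every subspace that is spanned by some of the $a_i,e_i$ and does not contain $V_k$. Put

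$$u(\varepsilon)=u_0+\sum_{j>k}\varepsilon^jg_j.$$

For all sufficiently small $\varepsilon>0$, this vector is generic and $B_0\in\mathcal B(u(\varepsilon))$. The family $\mathcal B(u(\varepsilon))$ is determined by the signs of finitely many polynomials in $\varepsilon$, so it is constant for small $\varepsilon$. Let $u$ be one of these vectors.

Let $B\in\mathcal B(u)$. Letting $\varepsilon\to0$, we obtain $u_0\in\operatorname{pos}C(B)$. Since $h^\top u_0=0$, only implicit generators have positive coefficients in this representation. There are at most $k$ of them, and their span contains $V_k$ by the choice of $u_0$. This proves (b), and shows that $B\in\mathcal F_k$.

Suppose that $B\in\mathcal F_j$ with $j<n$. Modulo $V_j$, the vector $u(\varepsilon)/\varepsilon^{j+1}$ tends to $g_{j+1}$. Thus the image of $\operatorname{pos}C(B)$, a subcone of $K_j$, contains the chosen extreme ray. Some generator of $B$ must span that ray, so $B\in\mathcal F_{j+1}$. By induction the chain is a flag for $u$, and (c) holds. □

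*Proof of Theorem 3.1.* Take $u$ from Lemma 3.5. For each $B\in\mathcal B$, the entries of $C(B)^\top z$ are $-q_i$ or $0$, so $z^\top s$ is an integer for every $s\in\Lambda(B)$. By Lemma 3.3, $z$ is integral. The bound on the invariant factors follows from Lemma 3.4 (a), Lemma 3.5 (a) and (1). □

## 4 Column and row sufficient matrices

A matrix $M$ is *column sufficient* if the inequalities $x_i(Mx)_i\le0$, $i\in[n]$, can hold simultaneously only as equalities. It is *row sufficient* if $M^\top$ is column sufficient [4]. Positive semidefinite matrices, symmetric or not, have both properties.

**Theorem 4.1.** *Let $M$ be an integral matrix that is column sufficient or row sufficient, and let $q$ be integral. If $\mathrm{LCP}(M,q)$ is totally dual integral, then every basic solution has a unimodular basis.*

### 4.1 Column sufficient matrices

We construct a flag with $k=0$. Consider $d\ge1$ pairs $(f_i,f_i')$ of labelled vectors in a real space of dimension $d$. The two vectors of a pair are *partners*. A *frame* is a linearly independent choice of one vector from each pair. We call the pairs *column sufficient* if every linear functional $\zeta$ with $\zeta(f_i)\zeta(f_i')\le0$ for all $i$ makes all these products zero.

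**Lemma 4.2.** *Suppose that the pairs are column sufficient and have a frame. Then some frame has a member $g$ with the following property: in every frame whose cone contains $g$, the vector chosen from the pair of $g$ is a positive multiple of $g$.*

*Proof.* Call a vector *usable* if it belongs to a frame.

*Case 1: some usable vector $g$ has an unusable partner, or lies outside the cone of the other $2d-1$ vectors.* Then every frame whose cone contains $g$ has $g$ as a member, and we are done.

Assume from now on that Case 1 does not occur. Then all vectors are usable. We claim that

$$\text{if a frame }(f_1,\dots,f_d)\text{ has }f_i'\text{ in its cone, then the coefficient of }f_i\text{ in }f_i'\text{ is positive.} \tag{3}$$

Let $\zeta_1,\dots,\zeta_d$ be the coordinate functionals of the frame, and suppose that $\zeta_i(f_i')=0$. If $\zeta_i(f_j')>0$ for some $j$, consider $\zeta=\zeta_j-N\zeta_i$ for large $N$. Its product is negative on pair $j$, equals $-N\zeta_j(f_i')\le0$ on pair $i$, and is zero on the other pairs. This contradicts column sufficiency. Hence $\zeta_i$ is positive on $f_i$ and nonpositive on the other $2d-1$ vectors. This is Case 1, so (3) is proved.

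Let $Q$ be the cone of all $2d$ vectors.

*Case 2: $Q$ is pointed.* Take one of the vectors, $g$, on an extreme ray. If a frame without $g$ has $g$ in its cone, then the partner of $g$ lies on the same ray by (3). Thus $g$ has the required property.

*Case 3: $Q$ has a nonzero lineality space $Q_0$.* Suppose that the vectors in $Q_0$ form whole pairs, indexed by a set $I\ne\emptyset$. Label the pairs so that $(f_1,\dots,f_d)$ is a frame. There is a relation

$$\sum_{i\in I}(\alpha_if_i+\alpha_i'f_i')=0\qquad(\alpha_i,\alpha_i'>0).$$

The $d$ vectors $\alpha_if_i+\alpha_i'f_i'$ ($i\in I$) and $f_i$ ($i\notin I$) are therefore dependent, and some nonzero functional $\zeta$ vanishes on them. All products $\zeta(f_i)\zeta(f_i')$ are nonpositive, hence zero. This gives $\zeta(f_i)=0$ for all $i$, a contradiction.

So some vector $g\in Q_0$ has its partner outside $Q_0$. Since $Q_0$ is a face of $Q$, (3) shows that every frame whose cone contains $g$ has $g$ as a member. □

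*Proof of Theorem 4.1 for column sufficient matrices.* Form $n$ pairs from the generators, repeating a generator if it is the only one of its index. These pairs are column sufficient. Indeed, $(x^\top e_i)(x^\top a_i)=x_i(Mx)_i$, and a nonpositive product on a repeated generator forces $x_i(Mx)_i=0$.

Choose $g_1$ by Lemma 4.2, delete its pair, and pass to the quotient by its span. The remaining pairs are column sufficient and have a frame. Repeating this step yields generators $g_1,\dots,g_n$, of distinct indices $i_1,\dots,i_n$, which form a member $B_0$ of $\mathcal B$. Let $V_j$ be the span of $g_1,\dots,g_j$, and put $u(\varepsilon)=\sum_j\varepsilon^jg_j$. For small $\varepsilon>0$, this vector is generic, and $\mathcal B(u(\varepsilon))$ is a constant family containing $B_0$.

Let $B$ belong to this family, and suppose that its generators of indices $i_1,\dots,i_j$ span $V_j$, where $j<n$. Its other generators form a frame modulo $V_j$. The cone of this frame contains $g_{j+1}$, the limit of $u(\varepsilon)/\varepsilon^{j+1}$ modulo $V_j$. By the choice of $g_{j+1}$, the generators of $B$ of indices $i_1,\dots,i_{j+1}$ span $V_{j+1}$. Thus $V_0\subset\dots\subset V_n$ is a flag, and Lemma 3.4 (b) applies. □

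### 4.2 Row sufficient matrices

*Proof of Theorem 4.1 for row sufficient matrices.* A relation $\sum_i(\alpha_ia_i+\beta_ie_i)=0$ means that $M^\top\alpha=-\beta$. Row sufficiency therefore says that, in any such relation,

$$\alpha_i\beta_i\ge0\ \text{ for all }i\quad\Longrightarrow\quad\alpha_i\beta_i=0\ \text{ for all }i. \tag{4}$$

The implicit generators satisfy a relation with positive coefficients. By (4), no index has two implicit generators.

Take $u$ and the flag of Lemma 3.5. Let $B,B'\in\mathcal B(u)$. Write $g_i$ and $g_i'$ for their generators of index $i$, and $X$ and $X'$ for their sets of generators in $V_k$. By Lemma 3.4 (b), it suffices to prove that $X=X'$.

Suppose otherwise. Let $I$ and $I'$ be the sets of indices of $X\setminus X'$ and $X'\setminus X$. Since no index has two implicit generators, $I$ and $I'$ are disjoint, and the generators $g_i'$ ($i\in I$) and $g_i$ ($i\in I'$) lie outside $V_k$. Choose one of these of lowest level. By symmetry, let it be $g_t'$ with $t\in I$.

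Write $g_t'=\sum_ic_ig_i$. The coefficient $c_i$ is zero if $g_i$ has higher level than $g_t'$. By Lemma 3.5 (c), it is positive if the levels are equal. Hence $c_i\ge0$ for $i\in I'$.

By Lemma 3.5 (b), we have $u_0=\sum_{g_i\in X}\xi_ig_i=\sum_{g_i'\in X'}\xi_i'g_i'$ with positive coefficients. Consider, for large $N$, the relation

$$N\Big(\sum_{g_i\in X}\xi_ig_i-\sum_{g_i'\in X'}\xi_i'g_i'\Big)+g_t'-\sum_ic_ig_i=0.$$

At index $t$, the product of the two coefficients is $N\xi_t-c_t>0$. At $i\in I'$, it is $N\xi_i'c_i\ge0$. At every other index, only the generator $g_i$ occurs. This contradicts (4). □

## 5 Finding a unimodular basis

Recognizing total dual integrality of the LCP is coNP-hard [12]. When the property is known to hold, however, the bases above can be found efficiently.

**Theorem 5.1.** *Let $M$ and $q$ be integral, and let $\mathrm{LCP}(M,q)$ be totally dual integral. Suppose that $P(M,q)$ is full-dimensional, or that $M$ is column sufficient, or that $M$ is row sufficient. In each case, a unimodular basis of a given basic solution can be found in polynomial time.*

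*Proof.* We first compute the flag and the basis $B_0$ of Lemma 3.5 or Section 4.1. The vector $u$ is not needed.

Implicit equalities, extreme rays, lineality spaces and membership in cones are determined by linear programming. The members of $\mathcal B$, and likewise the frames, are the common bases of a linear matroid and a partition matroid. The family $\mathcal F_j$ consists of the common bases of maximum weight, where the weight of a generator is the number of spaces $V_k,\dots,V_j$ containing it. Weighted matroid intersection [11, Chapter 41] therefore finds $V_k$, the generators occurring in $\mathcal F_j$, and a member of $\mathcal F_n$. It also finds the usable vectors in Lemma 4.2. All subspaces are spanned by generators, so all numbers have polynomial size.

Every level contains a primitive generator. Hence the primitive generators of level $j$ are those of least length in the line $V_j/V_{j-1}$.

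Let $X$ be the set of generators of $B_0$ in $V_k$. Form a bipartite graph on the levels and the indices not occurring in $X$, with an edge for each primitive generator of such an index. In all three cases, our proofs give a unimodular basis containing $X$. So $X$ is a lattice basis of $V_k\cap\mathbb Z^n$, and the graph has a perfect matching. Any perfect matching completes $X$ to a unimodular basis. □

Without total dual integrality, deciding whether a given basic solution has a unimodular basis is NP-complete, even for full-dimensional feasible regions. For a subset sum instance with positive integers $\alpha_2,\dots,\alpha_n$ and target $\beta>0$, take

$$M=\begin{bmatrix}3\beta+1&3\alpha^\top\\ \mathbf 1&I\end{bmatrix},\qquad q=-Me_1,\qquad z=e_1.$$

The bases of $z$ are the sets $\{1\}\cup S$ with $S\subseteq\{2,\dots,n\}$, and their determinants are $1+3(\beta-\sum_{i\in S}\alpha_i)$.

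## 6 Instances without a unimodular basis

In this section, we show that the dependence on the codimension in Theorem 3.1 is necessary.

**Theorem 6.1.** *For every $m\ge1$, there is a totally dual integral instance $\mathrm{LCP}(M,q)$ of order $54m$, with integral data, such that $P(M,q)$ consists of one basic solution and $M_{BB}$ has at least $m$ even invariant factors for every nonsingular basis $B$ of this solution.*

The construction rests on the fact that $\mathbb Z^2$ is the union of its three sublattices of index 2. We build a system in which maximizing one variable always leaves a free choice among these sublattices.

### 6.1 An auxiliary system

The system has variables $p$ and $x=(x_1,x_2)$, and 51 *switches*. A switch $j$ consists of two variables $y_j,v_j$, an integral linear form $\ell_j$ called its *input*, and the equation

$$y_j+v_j=\ell_j+b_j. \tag{5}$$

A *state* declares each switch to be *on*, imposing $v_j=0$, or *off*, imposing $y_j=0$.

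The first ten switches form a family $J$, and each carries a vector $\beta_j\in\mathbb Z^2$. Six have input $x_1$ and vectors $\pm(1,0),\pm(0,1),\pm(1,1)$. Four have input $x_2$ and vectors $\pm(2,0),\pm(0,2)$. A second family $J'$ is a copy of $J$ with all vectors multiplied by a matrix $T$ chosen below. Three further switches $d_1,d_2,*$ have inputs $x_1,x_2,p$, respectively. Put

$$Y=\sum_{j\in J}y_j\beta_j,\qquad Y'=\sum_{j\in J'}y_j\beta_j.$$

In a given state, $Y=Ax$ and $Y'=A'x$ up to terms depending only on $b$. Here $A$ ranges over a finite set $\mathcal A$ of matrices, and $A'$ ranges over $T\mathcal A$. Write $D=A+A'$.

Choose $T=\left[\begin{smallmatrix}1&N\\0&1\end{smallmatrix}\right]$, with $N$ a positive integer, so that $T$ is not proportional to $A_1A_2^{-1}$ for any nonsingular $A_1,A_2\in\mathcal A$. Let $\Gamma$ be the open cone spanned by $(1,0)$ and $(1,1)$. Then $T\Gamma\subseteq\Gamma$. Choose an integral vector $\omega\in T\Gamma$, whose entries have greatest common divisor 2, such that in every state:

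(i) if $D$ is singular, then $\omega$ is not in the image of $D$;

(ii) if $D$ is nonsingular, then both entries of $D^{-1}\omega$ are nonzero;

(iii) if $D$ is nonsingular and $AD^{-1}\omega\in\mathbb R\omega$, then $A=0$ or $A'=0$.

These conditions exclude only finitely many lines. For (iii), a nonscalar matrix of order 2 has at most two eigenlines, and $AD^{-1}$ cannot be a scalar other than 0 or 1 by the choice of $T$. Fix $\nu,\mu\in\mathbb Z^2$ with $\nu^\top\omega=2$, $\mu^\top\omega=0$ and $\mu\ne0$.

Let $W$ and $K$ be large odd integers, chosen in this order, and put $L=W^{25}$. We add four switches with input $2Lp$, called *fillers*. We also add switches $t=1,\dots,24$, called *sensors*, with inputs

$$\ell_t=L(4p+\psi_t)+W^t\phi_t.$$

The pairs $(\psi_t,\phi_t)$ are as follows.

- Type 1: $(0,\ y_j-y_{d_l})$ for each $j\in J\cup J'$, where $x_l$ is the input of $j$.
- Type 2: $(\nu^\top Y,\ \mu^\top Y)$, for two sensors.
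- Type 3: $(2y_*,0)$ and $(2v_*,0)$.

Let $\Sigma$ be the sum of the variables $y_j$ over all sensors and fillers. The system consists of the 51 equations (5) and the three scalar equations

$$Y+Y'=p\,\omega+c, \tag{6}$$

$$K(\Sigma-6Lp)+y_*-v_*=c_0. \tag{7}$$

Its right-hand side is $(b,c,c_0)\in\mathbb R^{54}$. A solution is *feasible* if $y_j,v_j\ge0$ and $y_jv_j=0$ for every switch. There is no sign condition on $p$ or $x$.

**Lemma 6.2.** *For suitable odd $W$ and $K$, the following holds. For every integral right-hand side, $p$ has a maximum over the feasible solutions, and an integral feasible solution attains it. The maximum is positive when $b=0$, $c=0$ and $c_0=\pm1$.*

*Proof.* Translating $x_1,x_2,p$ by integers, we may assume that $b_{d_1}=b_{d_2}=b_*=0$. Put $\rho=c_0/K$ and $\theta=(b,c,\rho)$. Constants in $O(\cdot)$ may depend on $W$, but not on $K$ or $\theta$.

We first solve the equations in a given state, ignoring signs. If $D$ is singular, then (6) and (i) give $p=O(\|\theta\|)$.

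If $D$ is nonsingular, then (5) and (6) express each variable as a multiple of $p$ plus a linear function of $(b,c)$. We call the coefficient of $p$ the *slope*, and denote it by a dot. Thus $\dot x=D^{-1}\omega$. Write $\Sigma-6Lp=\kappa p+\eta(b,c)$ and $\lambda(\theta)=\rho-\eta(b,c)$. Then (7) becomes

$$(K\kappa+\sigma)\,p=K\lambda(\theta),$$

where $\sigma=1$ if $*$ is on and $\sigma=-1$ otherwise. If $\kappa\ne0$, then again $p=O(\|\theta\|)$ for large $K$. If $\kappa=0$, we call the state *critical*. In a critical state, $p=K\sigma\lambda(\theta)$.

If $f$ fillers are on, then

$$\kappa=W^{25}\Big(\sum_{t\text{ on}}(4+\dot\psi_t)+2f-6\Big)+\sum_{t\text{ on}}W^t\dot\phi_t.$$

The coefficients of this polynomial in $W$ do not depend on $W$. We take $W$ so large that, in every state, $\kappa=0$ only if all the coefficients vanish. Note that $\dot\phi_t=0$ implies $\dot\psi_t\in\{0,2\}$; for Type 2 this follows from (iii). Hence a state with nonsingular $D$ is critical exactly when one of the following holds:

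- no sensor is on, and three fillers are on;
- exactly one sensor $t$ is on, $\dot\phi_t=0$, and $1-\dot\psi_t/2$ fillers are on.

Call a state *good* if it has the following form. One of $J,J'$, the *passive* family, has zero matrix $A$ or $A'$. In the other, *active*, family exactly two switches are on, and their vectors form one of the three *options*

$$\big((1,0),(0,2)\big),\qquad\big((0,1),(2,0)\big),\qquad\big((1,1),(2,0)\big),$$

multiplied by $T$ if $J'$ is active. These two vectors are the columns of $D$. For either active family, the three options give the three sublattices $D\mathbb Z^2$ of index 2.

In a good state, $\dot x>0$ because $\omega\in T\Gamma\subseteq\Gamma$, and $\dot\psi_t\in\{0,2\}$ for all $t$. Enlarging $W$ if necessary, we may assume that every input has positive slope in every good state.

**Claim 6.3.** *For every real $\theta\neq0$ with $b_{d_1}=b_{d_2}=b_*=0$, some critical state has $\sigma\lambda(\theta)>0$.*

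*Proof of Claim 6.3.* Suppose that $\sigma\lambda(\theta)\le0$ in all critical states. Unless a sensor of Type 3 is on, changing the switch $*$ preserves criticality and $\lambda$, and so $\lambda(\theta)=0$. We apply this to good critical states.

With no sensor on, the values $b_j$ of any three fillers sum to $\rho$. Hence $b_j=\rho/3$ for every filler.

Consider the Type 1 sensor $t$ for a switch $j$. With $d_l$ and the whole family of $j$ off, we get $b_t=2\rho/3$. Now turn on $j$, $d_l$, and the switch of the same family with vector $-\beta_j$. This gives $b_t+W^tb_j=2\rho/3$. Thus $b_j=0$ for all $j\in J\cup J'$.

For a Type 2 sensor $t$, turning all of $J$ off gives $b_t=2\rho/3$. Turning all of $J'$ off instead gives $Y=p\omega+c$, and hence

$$(L\nu+W^t\mu)^\top c=\rho/3. \tag{8}$$

For the sensor with $\psi_t=2y_*$, the two positions of $*$ give $\rho\le b_t\le2\rho/3$. For the sensor with $\psi_t=2v_*$, they give $2\rho/3\le b_t\le\rho$. Therefore $\rho=0$, and so $b=0$. The two equations (8) are independent, so $c=0$. Thus $\theta=0$. □

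By Claim 6.3 and compactness, there is $\delta>0$, independent of $K$, such that

$$p^*:=K\max_{\text{critical states}}\sigma\lambda(\theta)\ \ge\ K\delta\|\theta\|. \tag{9}$$

For large $K$, every solution in every state therefore has $p\le p^*$.

**Claim 6.4.** *For large $K$, there is an integral feasible solution with $p=p^*$.*

*Proof of Claim 6.4.* Take a critical state attaining $p^*$. We modify it on $J\cup J'$ only, so that it becomes good with an arbitrary option in the active family.

- If no sensor of Type 1 or 2 is on, turn all of $J'$ off and make it passive.
- If the Type 1 sensor for $j$ is on, then $j$ and $d_l$ are in the same position, by $\dot\phi_t=0$ and (ii). Keep $j$, put the switch with vector $-\beta_j$ in its family in that position too, and turn off the rest of this family. Make it passive.
- If a Type 2 sensor is on, then $A=0$ or $A'=0$ by (iii). Keep the family with zero matrix unchanged, and make it passive.

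The passive family contributes a constant vector $c'\in\mathbb Z^2$ to (6). In the second case, $\phi_t$ remains equal to $0$ or $b_j$. In the third, $Y$ remains equal to $c'$ or $p\omega+c-c'$. So in all cases $\Sigma$ is unchanged as a function of $p$, and $\eta(b,c)$ is an integer. For each of the three options, the new state is therefore critical, and its solution has

$$p=p^*=\sigma\big(c_0-K\eta(b,c)\big)\in\mathbb Z.$$

Choose the option for which $p^*\omega+c-c'\in D\mathbb Z^2$. By (6), the variables $y_j$ of the two active switches that are on are integers. By (5), $x$ and all other variables are integers too.

For each switch, $y_j+v_j=\dot\ell_j\,p^*+O(\|\theta\|)$ with $\dot\ell_j>0$. By (9), this is nonnegative for large $K$. One of $y_j,v_j$ is zero, so the solution is feasible. □

There are finitely many states, so one choice of $K$ works for all right-hand sides. The last assertion of the lemma follows from (9). □

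### 6.2 Proof of Theorem 6.1

Substitute $x_l=x_l^+-x_l^-$ in the auxiliary system, and move all variables to the left. The coefficient matrix has 54 rows. Its columns are the column of $p$ and 53 pairs, belonging to $(x_l^+,x_l^-)$ and $(y_j,v_j)$.

We first choose one column from each pair so as to obtain part of a lattice basis. Let $j_1,j_2\in J$ have vectors $(1,0)$ and $(0,2)$, and let $t$ be the Type 1 sensor for $j_2$. Choose the columns of $x_1^+,x_2^+,y_{j_1},y_{j_2},y_t$, and the columns of $v_j$ for all other switches.

Suppose that a real combination of these columns equals an integral vector $(b,c,c_0)$. Then

$$y_{j_1}=c_1,\qquad 2y_{j_2}=c_2,\qquad K(W^ty_{j_2}+b_t)-b_*=c_0.$$

Since $KW^t$ is odd, $y_{j_2}$ is an integer. By (5), all the coefficients are integers. Hence the 53 columns are linearly independent and extend to a basis of $\mathbb Z^{54}$.

Apply a unimodular row transformation taking these columns to $e_2,\dots,e_{54}$. Let $a_i$ be the transformed partner of $e_i$ for $i\ge2$, and let $a_1$ be the transformed column of $p$. Let $M$ have rows $a_1^\top,\dots,a_{54}^\top$, and put $q=-Me_1$. Then $z=e_1$ solves $\mathrm{LCP}(M,q)$, and its bases are all the sets containing 1. The corresponding matrices $C(B)$ consist of the column of $p$ and one column from each pair.

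*The feasible region is $\{z\}$.* Let $Q$ be the cone of $a_1,\dots,a_{54},e_2,\dots,e_{54}$. Adding the two solutions in the last assertion of Lemma 6.2 gives a nonnegative relation among these vectors, with a positive coefficient on $a_1$. Hence $-a_1\in Q$. Lemma 6.2 now shows that $Q$ contains every integral vector, so $Q=\mathbb R^{54}$. Every $z'\in P(M,q)$ satisfies $g^\top(z'-z)\ge0$ for all $g\in Q$. Thus $z'=z$.

*The instance is totally dual integral.* Let $r\in\operatorname{pos}C(B)$ be integral, where $B$ is a basis of $z$. The auxiliary system with the corresponding right-hand side has a feasible solution with $p\ge0$. By Lemma 6.2, it has an integral feasible solution with $p\ge0$. This expresses $r$ as a nonnegative integral combination of the columns of $C(B')$ for a basis $B'$ of $z$.

*Every determinant is even.* Eliminate the switch variables using (5). This is a unitriangular elimination, since the inputs of the sensors involve only earlier switches. Up to sign, $\det C(B)$ equals the determinant of the remaining integral system of order 3 in $(x_1,x_2,p)$. Its first two rows are $[\,D\ \ {-\omega}\,]$. The second column of $D$ and the vector $\omega$ are even, so this determinant is even. In a good critical state it equals $\pm\det D=\pm2$, and hence $z$ is basic.

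This proves the theorem for $m=1$. For general $m$, take the direct sum of $m$ copies. Feasibility, bases and dual solutions all decompose over the copies, so the sum is totally dual integral and its feasible region is one basic solution. For each nonsingular basis, $M_{BB}$ has $m$ diagonal blocks of even determinant. Its corank modulo 2 is therefore at least $m$, and it has at least $m$ even invariant factors. □

We have not determined the best constant in Theorem 3.1. We also do not know whether Theorem 4.1 extends to rank-symmetric matrices, the other class studied in [12]. For that class, Theorem 3.1 gives a unimodular basis when the feasible region is full-dimensional.
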